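# A Short Proof of the Convergence of the Online Gradient Method with Penalty for BP Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shao, Wu and Liu obtained monotonicity, boundedness and convergence theorems for a BP network with one hidden layer, trained online in a fixed order with a squared penalty. A short, self-contained proof of all three theorems is given here. Convergence follows because the squared gradient norm has summable increments. This replaces the auxiliary lemma on sequences, or the crossing argument, on which the usual proofs rest. Monotonicity follows from one induction with explicit constants. Boundedness and convergence need neither an a priori bound on the output weights nor a restriction on the parameters of the learning rate.

**Key words:** convergence, online gradient method, penalty, monotonicity, boundedness

**2000 MR subject classification:** 92B20, 68T05

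## 1 Introduction

The online gradient method trains a BP network by correcting the weights after every sample, and a squared penalty is commonly added to keep the weights small. For samples presented in a fixed order, Shao, Wu and Liu [1] showed that the penalized error decreases from epoch to epoch, that the weights are bounded, and that the gradient tends to zero. The weights converge if the stationary points are finite in number. Their argument uses six lemmas, and for five of them the reader is sent to similar results elsewhere (see [2]–[4]).

Convergence is also known for more general incremental methods (see [5]–[8]), and it is known that the penalty by itself bounds the weights (see [9] and [10]). Our contribution is a simpler proof. Let $a_n$ be the gradient norm at the start of the $n$-th epoch and $\eta_n$ the learning rate. A descent estimate easily gives $\sum\eta_na_n^2<\infty$, and hence $\liminf a_n=0$. The work lies in passing to $\lim a_n=0$. The proofs known to us that apply in this setting either invoke a separate lemma on sequences (see [1], [3] and [11]), or argue by contradiction on the stretches where $a_n$ crosses between two levels (see [6]–[8]). We replace that step by the inequality

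$$|a_{n+1}^2-a_n^2|\le 2L\eta_na_n^2+O(\eta_n^2), \tag{1.1}$$

where $L$ is a Lipschitz constant of the gradient. The right side is summable, so $a_n^2$ converges, and its limit can only be zero.

The idea of following the squared gradient norm comes from the analysis of stochastic gradient descent (see [12] and Corollary 4.12 in [13]). There it is expanded by Taylor's formula, under smoothness hypotheses that [1] does not provide. For (1.1) the triangle inequality is enough. The idea of proving monotonicity by propagating a lower bound on the gradient is taken from [1] and [2], and the bound resembles the growth condition in [14]. We use a form without squares, which makes the induction short. The boundedness argument uses the contraction due to the penalty, as in [9]. The passage from gradients to weights is the classical argument behind Theorem 14.1.5 in [4]. None of these results is assumed below.

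Throughout, $\|\cdot\|$ is the Euclidean norm, and the constants implied by $O(\cdot)$ do not depend on $n$.

Section 2 recalls the algorithm, and Section 3 states the theorems. Section 4 treats an exactly solvable example. All proofs are in the Appendix.

## 2 Online Gradient Method with Penalty

The network has $p$ inputs, $q$ hidden units, one output and a transfer function $g:\mathbf R\to\mathbf R$. Its weight vector is $W=(w_0,w_1,\cdots,w_q)\in\mathbf R^{q+pq}$, where $w_0\in\mathbf R^q$ belongs to the output unit and $w_i\in\mathbf R^p$ to the $i$-th hidden unit. If $V$ is the matrix with rows $w_1,\cdots,w_q$, the hidden layer maps an input $\xi$ to $G(V\xi)=(g(w_1\cdot\xi),\cdots,g(w_q\cdot\xi))$.

Given samples $\{\xi^j,O^j\}_{j=1}^J$ and a penalty parameter $\lambda>0$, put $g_j(t)=\frac12(O^j-g(t))^2$. The penalized error is

$$E(W)=\sum_{j=1}^J g_j\big(w_0\cdot G(V\xi^j)\big)+\lambda\|W\|^2\ge0. \tag{2.1}$$

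Its gradient splits as

$$E_W(W)=\sum_{j=1}^JF_j(W),\qquad F_j(W)=P_j(W)+\frac{2\lambda}{J}W, \tag{2.2}$$

where $P_j=(P_{j0},P_{j1},\cdots,P_{jq})$ has the blocks

$$\begin{aligned}P_{j0}(W)&=g_j'\big(w_0\cdot G(V\xi^j)\big)G(V\xi^j),\\ P_{ji}(W)&=g_j'\big(w_0\cdot G(V\xi^j)\big)w_{0i}\,g'(w_i\cdot\xi^j)\xi^j,\qquad 1\le i\le q.\end{aligned}$$

Starting from an arbitrary $W^0$, the algorithm of [1] is

$$W^{nJ+j}=W^{nJ+j-1}-\eta_nF_j(W^{nJ+j-1}),\qquad n\ge0,\quad 1\le j\le J, \tag{2.3}$$

with learning rates

$$\frac1{\eta_{n+1}}=\frac1{\eta_n}+\beta,\qquad \eta_0\in(0,1],\quad\beta>0. \tag{2.4}$$

Thus $\eta_n=(\eta_0^{-1}+n\beta)^{-1}$ decreases to zero, $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$.

## 3 Main Theorems

The hypotheses of [1] read as follows in our notation.

**(A1)** $g$, $g'$ and $g''$ are bounded on $\mathbf R$.

**(A2)** There is a number $R$ with $\|w_0^k\|\le R$ for all $k$.

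**(A3)** $\eta_0<1/\beta_0$, $\ \beta_0\le\beta<1/\eta_0$, and $\|E_W(W^0)\|^2\ge\gamma\eta_0\sum_{j=1}^J\|F_j(W^0)\|^2$.

**(A4)** The sequence $\{W^k\}$ lies in a closed bounded region $\Phi$ for which $\Phi_0=\{W\in\Phi:E_W(W)=0\}$ is finite.

The last inequality in (A3) is (5.12) of [1] divided by $\eta_0$. The positive constants $\gamma$ and $\beta_0$ are only asserted to exist there (Lemmas 5.3 and 5.4 of [1]). We give an admissible $\beta_0$ for every $\gamma>0$.

**Remark 3.1** Let $\Omega_R$ be the convex set $\{W:\|w_0\|\le R\}$. Under (A1), Lemma 5.1 below provides a constant $L=L(R)\ge2\lambda$ such that

$$\|F_j(W)-F_j(W')\|\le\frac LJ\|W-W'\|,\qquad W,W'\in\Omega_R,\quad 1\le j\le J. \tag{3.1}$$

Hence $E_W$, $\|E_W\|$ and $\sum_j\|F_j\|$ are all $L$-Lipschitz on $\Omega_R$.

In each theorem, $\{W^k\}$ is generated by (2.3) and (2.4).

**Theorem 3.1** (Monotonicity) *Assume* (A1) *and* (A2), *and let $L=L(R)$. If*

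$$\beta\ge4L,\qquad 4L\eta_0\le1,\qquad 4L\eta_0\sum_{j=1}^J\|F_j(W^0)\|\le\|E_W(W^0)\|, \tag{3.2}$$

*then*

$$E(W^{(n+1)J})\le E(W^{nJ})-\frac29\eta_n\|E_W(W^{nJ})\|^2,\qquad n=0,1,\cdots. \tag{3.3}$$

*For any $\gamma>0$, assumption* (A3) *with $\beta_0\ge\max\{4L,\,16JL^2/\gamma\}$ implies* (3.2).

**Theorem 3.2** (Boundedness) *Under* (A1) *alone, the whole sequence $\{W^k\}$ is bounded. In particular,* (A2) *holds.*

**Theorem 3.3** (Convergence) *Under* (A1) *alone,*

$$\lim_{k\to\infty}\|E_W(W^k)\|=0. \tag{3.4}$$

*If* (A4) *holds as well, then $W^k$ converges to a point $W^*\in\Phi_0$.*

These statements contain Theorems 3.1–3.3 of [1]. The proof of Theorem 3.3 does not use Theorem 3.1.

## 4 Numerical Example

The following example, computed in closed form, shows why monotonicity needs conditions that convergence does not. It plays no part in the proofs.

Take $p=q=1$, $J=2$, $\lambda=1$, $\xi^1=\xi^2=0$, $O^1=0$ and $O^2=2$. Let $g$ satisfy (A1), with $g(t)=1+t$ for $|t|\le2$. Choose $w_1^0=0$, $|w_0^0|\le1$ and $\eta_0\le\frac12$. Then $w_1$ remains zero, and the two updates of an epoch are $w_0\mapsto(1-2\eta_n)w_0\mp\eta_n$. They preserve $[-1,1]$, where $E=1+2w_0^2$. For $x_n=w_0^{nJ}$ we get

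$$x_{n+1}=(1-2\eta_n)^2x_n+2\eta_n^2. \tag{4.1}$$

If $x_0=0$, the error increases in the first epoch, whatever $\eta_0$ and $\beta$ are. So the third condition in (3.2) cannot be omitted.

If $x_0=-1$, $\beta=2$ and $\eta_0=1/(2m+2)$ for an integer $m\ge1$, the solution of (4.1) is

$$x_n=\frac{n/2-m^2}{(n+m)^2}.$$

It tends to the minimizer $0$, in agreement with Theorem 3.3. However, it reaches $0$ at $n=2m^2$, and the error increases in the next epoch. The last two conditions in (3.2) hold for large $m$, so a lower bound on $\beta$ cannot be omitted either.

## 5 Appendix

We abbreviate

$$e_n=E(W^{nJ}),\qquad a_n=\|E_W(W^{nJ})\|,\qquad d_n=\max_{0\le j\le J}\|W^{nJ+j}-W^{nJ}\|.$$

**Lemma 5.1** *Under* (A1), *each $P_{j0}$ is bounded on the whole space, and each $P_j$ is bounded and Lipschitz on every $\Omega_R$. Consequently* (3.1) *holds for some $L=L(R)\ge2\lambda$.*

*Proof.* The functions $g$, $g'$ and $g_j'=(g-O^j)g'$ are bounded and Lipschitz, so $P_{j0}$ is bounded. On $\Omega_R$, the functions $w_{0i}$, $g(w_i\cdot\xi^j)$ and $g'(w_i\cdot\xi^j)$ are bounded and Lipschitz. This property is preserved by sums, products and composition with $g_j'$, so $P_j$ has it too. ∎

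The second lemma compares one epoch with one full gradient step.

**Lemma 5.2** *Under* (A1) *and* (A2), *there are vectors $u_n$ and $v_n$, both within distance $Ld_n$ of $E_W(W^{nJ})$, such that*

$$W^{(n+1)J}=W^{nJ}-\eta_nu_n,\qquad e_n-e_{n+1}=\eta_n\,u_n\cdot v_n. \tag{5.1}$$

*Proof.* By (2.3), the first identity holds with $u_n=\sum_jF_j(W^{nJ+j-1})$. By the mean value theorem, the second holds with $v_n=\sum_jF_j(Z)$ for some $Z$ on the segment from $W^{nJ}$ to $W^{(n+1)J}$. In both sums, each $F_j$ is evaluated at a point of $\Omega_R$ within distance $d_n$ of $W^{nJ}$. Now apply (3.1). ∎

**Proof of Theorem 3.1** Put $s_n=\sum_j\|F_j(W^{nJ})\|$, and note that $L\eta_n\le\frac14$ for all $n$. We show that the inequality

$$4Ls_n\le a_n/\eta_n, \tag{5.2}$$

which holds for $n=0$ by (3.2), implies both (3.3) for $n$ and (5.2) for $n+1$.

By (2.3) and (3.1),

$$d_n\le\eta_n\sum_{j=1}^J\|F_j(W^{nJ+j-1})\|\le\eta_n(s_n+Ld_n).$$

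With (5.2) this gives $Ld_n\le\frac14a_n+\frac14Ld_n$, that is, $Ld_n\le\frac13a_n$. Lemma 5.2 then yields

$$u_n\cdot v_n\ge\Big(1-\frac23-\frac19\Big)a_n^2=\frac29a_n^2,\qquad\|u_n\|\le\frac43a_n.$$

The first bound proves (3.3). By the second bound and Remark 3.1, both $|a_{n+1}-a_n|$ and $|s_{n+1}-s_n|$ are at most $\frac43L\eta_na_n\le\frac13a_n$. Using (2.4) and $\beta\ge4L$, we obtain

$$\frac{a_{n+1}}{\eta_{n+1}}=\frac{a_{n+1}}{\eta_n}+\beta a_{n+1}\ge\Big(\frac{a_n}{\eta_n}-\frac43La_n\Big)+\frac83La_n\ge4L\Big(s_n+\frac13a_n\Big)\ge4Ls_{n+1}.$$

This closes the induction.

Finally, assume (A3) with the stated $\beta_0$. The first two conditions in (3.2) are immediate. The third follows from the Cauchy–Schwarz inequality:

$$(4L\eta_0s_0)^2\le16JL^2\eta_0^2\sum_{j=1}^J\|F_j(W^0)\|^2\le\frac{16JL^2}{\gamma}\eta_0a_0^2\le a_0^2.\qquad∎$$

**Proof of Theorem 3.2** With $\theta_n=2\lambda\eta_n/J$ and $k=nJ+j$, the update (2.3) reads

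$$w_i^k=(1-\theta_n)w_i^{k-1}+\theta_n\Big(-\frac J{2\lambda}P_{ji}(W^{k-1})\Big),\qquad 0\le i\le q.$$

This is a convex combination as soon as $\theta_n\le1$. Hence, for all but finitely many $k$,

$$\|w_i^k\|\le\max\Big\{\|w_i^{k-1}\|,\ \frac J{2\lambda}\|P_{ji}(W^{k-1})\|\Big\}. \tag{5.3}$$

The $P_{j0}$ are bounded everywhere, so (5.3) with $i=0$ shows that the iterates lie in some $\Omega_R$. All the $P_{ji}$ are bounded there, so (5.3) bounds the other blocks as well. ∎

**Remark 5.1** The constants in Theorem 3.1 can be fixed before $\eta_0$ and $\beta$ are chosen. Take

$$R=\max\Big\{\|w_0^0\|,\ \frac J{2\lambda}\sup_{j,W}\|P_{j0}(W)\|\Big\},\qquad L=L(R).$$

Since $L\ge2\lambda$, the condition $4L\eta_0\le1$ gives $\theta_0\le1$. Then (5.3) holds for every $k\ge1$, and (A2) holds with this $R$.

**Proof of Theorem 3.3** By Theorem 3.2 the iterates are bounded. Thus (A2) holds, $a_n=O(1)$, and $d_n=O(\eta_n)$ by (2.3). Lemma 5.2 and Remark 3.1 give

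$$e_n-e_{n+1}=\eta_na_n^2+O(\eta_n^2), \tag{5.4}$$

$$|a_{n+1}-a_n|\le L\eta_n\|u_n\|\le L\eta_na_n+O(\eta_n^2). \tag{5.5}$$

Since $e_n\ge0$ and $\sum\eta_n^2<\infty$, summing (5.4) shows that $\sum\eta_na_n^2<\infty$. By (5.5),

$$|a_{n+1}^2-a_n^2|\le2a_n|a_{n+1}-a_n|+|a_{n+1}-a_n|^2\le2L\eta_na_n^2+O(\eta_n^2).$$

The right side is summable, so $a_n^2$ converges. Its limit is zero, because $\sum\eta_na_n^2<\infty$ while $\sum\eta_n=\infty$. For $0\le j\le J$ we have $\|E_W(W^{nJ+j})\|\le a_n+Ld_n\to0$, which is (3.4).

Now assume (A4). By (3.4), every limit point of the bounded sequence $\{W^k\}$ lies in $\Phi_0$. So $\Phi_0$ is nonempty, and $W^k-Y^k\to0$, where $Y^k$ is a point of $\Phi_0$ nearest to $W^k$. Since $d_n\to0$, we have $W^{k+1}-W^k\to0$, and therefore $Y^{k+1}-Y^k\to0$. As $\Phi_0$ is finite, $Y^k$ is eventually a fixed point $W^*$ of this set, and $W^k\to W^*$. ∎
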